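# Measurable Empirical Risk Minimization with Optimal Learning Capacity, without the Axiom of Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Alabdulmohsin (2018) proved, under the Axiom of Choice, that a concept class has finite VC dimension exactly when some empirical risk minimization (ERM) rule has vanishing learning capacity. His rule breaks ties by a well-ordering, and even for point functions no such rule is measurable. In this paper, we remove the Axiom of Choice for every class with a Borel loss function, keeping only the dependent choice on which measure theory rests. For VC dimension $d$ and sample size $m$, we construct a deterministic, universally measurable ERM rule with capacity $O(\sqrt{d/m})+2^{O(d)}/m$. The leading term is optimal for every concept class, up to an absolute constant. Some regularity assumption is necessary, since the statement for arbitrary classes implies the Axiom of Choice. As an application, the same rule has conditional mutual information at most $2d\log(2m+1)+2^{O(d)}$.

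## 1. Introduction

Let $\mathcal H$ be a hypothesis space, $\mathcal Z$ a domain, and $f:\mathcal H\times\mathcal Z\to\{0,1\}$ a loss. An ERM rule maps a sample $S=(z_1,\dots,z_m)$ to a minimizer of

$$F_S(h)=\frac1m\sum_{i=1}^m f(h,z_i).\tag{1}$$

If $S$ is drawn i.i.d. from $\mathcal D$ and the VC dimension is finite, $F_S$ is uniformly close to the true risk $F(h)=\mathbb E_{\mathbf z\sim\mathcal D}f(h,\mathbf z)$. This controls only the loss $f$. An ERM rule can still hide the sample in its choice among tied minimizers. The following quantity measures such leakage.

**Definition 1** (Alabdulmohsin, 2015; 2018). *Let $\mathbf h=\mathcal L(S)$, and let $\hat{\mathbf z}$ be a uniformly random entry of $S\sim\mathcal D^m$. The variational information $\mathcal J(\mathbf h;\hat{\mathbf z})$ is the total variation distance between the law of $(\mathbf h,\hat{\mathbf z})$ and the product of its marginals. The capacity of $\mathcal L$ is $C(\mathcal L)=\sup_{\mathcal D}\mathcal J(\mathbf h;\hat{\mathbf z})$.*

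The capacity bounds the expected generalization gap of every $[0,1]$-valued loss at once. Its relation to the VC dimension is our starting point.

**Theorem 1** (Alabdulmohsin, 2018, Theorems 3–5). *Assume the Axiom of Choice, and let the loss class have VC dimension $d\le m$. The rule that returns the least minimizer of (1) in a well-ordering of $\mathcal H$ satisfies*

$$C(\mathcal L)\le \frac3{\sqrt m}+\sqrt{\frac{1+d\log(2em/d)}{m}}.$$

*For a concept class and any $m$, every ERM rule has $C(\mathcal L)\ge\frac12(1-1/d)^m$. Hence a concept class admits an ERM rule with vanishing capacity if and only if $d<\infty$.*

Later work retains the well-ordering. The journal treatment (Alabdulmohsin, 2020) assumes the same axiom. Steinke and Zakynthinou (2020) use the same rule to bound conditional mutual information (CMI) by $d\log m+2$. Hanneke and Wang (2026) obtain evaluated CMI $O(d)$ in the realizable case. Their learner is improper, and evaluated CMI counts only the information in the losses.

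Sample compression gives another route to low leakage (Cummings et al., 2016). The scheme of Moran and Yehudayoff (2016) outputs majority votes, which need not lie in $\mathcal H$. Chernikov (2026) recently obtained proper schemes of size $2^{O(d)}$ for all VC classes, and Hanneke and Shaeiri (2026) showed that this order is optimal. However, any such theorem for arbitrary classes depends on the Axiom of Choice, as the proof of Proposition 2 below shows. We know of no version that provides measurable reconstruction for all Borel classes. Moreover, the generic compression bound places the size $2^{O(d)}$ in the leading term.

## 2. Contributions

Our main contribution is a version of Theorem 1 for Borel loss classes that holds in Zermelo–Fraenkel set theory with dependent choice (ZF+DC). The rule is an exact ERM rule on every sample, and it is universally measurable.

Second, the rule attains the optimal asymptotic rate. For every Borel concept class of VC dimension $d\ge1$ and all $m\ge2$,

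$$\frac14\min\Big\{1,\sqrt{\frac dm}\Big\}\le C(\mathcal L)\le O\Big(\sqrt{\frac dm}\Big)+\frac{2^{O(d)}}m,$$

and the lower bound holds for all ERM rules.

Finally, the same rule gives a measurable version of the CMI bound of Steinke and Zakynthinou.

The main tool is a measurable proper compression scheme that may use one natural number as side information. Its proof does not use Chernikov's theorem, which we quote as stated by Hanneke and Shaeiri. Our claim concerns measurability and independence from choice. We claim no priority for the size of the scheme or its combinatorial part.

## 3. Notation

A *Borel loss class* consists of nonempty standard Borel spaces $\mathcal H,\mathcal Z$ and a Borel map $f:\mathcal H\times\mathcal Z\to\{0,1\}$. It is a *Borel concept class* if $\mathcal Z=\mathcal X\times\{0,1\}$ and $f(h,(x,y))=\mathbb I\{h(x)\ne y\}$. In that case the concepts and the losses have the same VC dimension.

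A map is called *measurable* if it is universally measurable, that is, measurable for the completion of every Borel probability measure. Such maps are closed under composition.

A hypothesis *fits* a set if its loss vanishes on that set. A set of hypotheses *shatters* a $t$-tuple if it realizes all $2^t$ loss vectors on it. Thus it shatters the empty tuple exactly when it is nonempty. Logarithms are natural.

We use the following standard results.

**(F1)** A family of VC dimension at most $d$ has at most $(s+1)^d$ traces on $s$ points (Sauer–Shelah). Its dual has VC dimension less than $2^{d+1}$ (Assouad, 1983).

**(F2)** There is an absolute constant $c_0$ such that every $\mathcal F\subseteq\{0,1\}^n$ of VC dimension at most $D\ge1$ satisfies $\mathbb E\max_{v\in\mathcal F}|\frac2n\sum_i\sigma_iv_i|\le c_0\sqrt{D/n}$, where the $\sigma_i$ are independent uniform signs (Vershynin, 2018, §8.3). By symmetrization, this bounds the expected uniform deviation under a finitely supported distribution. It also bounds the expected generalization gap of any measurable rule.

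**(F3)** (Kechris, 1995, 18.1, 21.6, 8.41, 16.1.) Every analytic relation has a selector measurable for the $\sigma$-algebra generated by the analytic sets, whose members have the Baire property. In a product of Polish spaces, a set with the Baire property and meager sections is meager. For a Borel set $E$, the set $\{b:E_b\text{ is meager}\}$ is Borel.

**(F4)** (Kechris, 1995, 34.4.) For every coanalytic set $R$ there are an ordinal-valued rank $\varphi$ on $R$ and an analytic relation $\trianglelefteq$ such that, whenever $y\in R$,
$$x\trianglelefteq y\iff x\in R\text{ and }\varphi(x)\le\varphi(y).$$

**(F5)** Every $\Pi^1_1$ formula is uniformized by a $\Pi^1_1$ formula, provably in ZF+DC (Moschovakis, 2009, 4E.4). $\Pi^1_1$ statements are absolute for transitive models of a large enough finite part of ZFC. $\Pi^1_2$ statements are preserved by forcing (Jech, 2003, Chapter 25).

## 4. Empirical Risk Minimization of Borel 0-1 Loss Classes

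We first show that the well-ordering cannot be repaired by choosing it carefully.

**Proposition 1.** *Let $\mathcal X=[0,1]$ and $h_t(x)=\mathbb I\{x=t\}$ for $t\in(0,1]$. There is a distribution $\mathcal D$ such that, for every well-ordering $\prec$ of this class and every $m\ge2$, the least-minimizer rule is not $\mathcal D^m$-measurable.*

*Proof.* Let $\mathcal D$ put mass $1/2$ on $(0,0)$ and spread the rest uniformly on $(0,1]\times\{1\}$. On the sample $((x,1),(y,1),(0,0),\dots,(0,0))$ with $x\neq y$, the rule outputs $h_x$ exactly when $x\prec y$. So measurability of the rule would make $\prec$ Lebesgue measurable.

Sierpiński's classical argument excludes this. Let $P$ be the shortest initial segment that is measurable with positive measure. For almost every $y\in P$, the segment $\{x:x\prec y\}$ is measurable, hence null. By Fubini's theorem, $\prec$ is null on $P^2$. By symmetry $P^2$ is null, a contradiction. □

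For this class, the law in Definition 1 is therefore undefined for the rule of Theorem 1. On the other hand, a choice-free theorem must restrict the class.

**Proposition 2.** *In ZF, if every nonempty concept class of VC dimension at most one has a deterministic ERM rule, then the Axiom of Choice holds.*

*Proof.* Let $(A_i)_{i\in I}$ be disjoint nonempty sets. On the disjoint union of $I$ and the $A_i$, take the concepts $\{i,a\}$ with $a\in A_i$. Only pairs of this form lie in a concept, and no concept contains $a$ without $i$. So no pair is shattered. On a sample consisting of copies of $(i,1)$, an ERM rule selects an element of $A_i$. □

The next theorem takes the place of the well-ordering theorem. It is proved in Section 5.

**Theorem 2** (ZF+DC). *For each $d\ge1$ there is an integer $k=k_d=O(d^64^d)$ with the following property. Every Borel loss class of VC dimension at most $d$ has measurable maps $\rho_1,\rho_2,\ldots:\mathcal Z^k\to\mathcal H$ such that, for every sample $S$, some $\rho_j(T)$ minimizes $F_S$ over $\mathcal H$, where $T$ is a $k$-tuple of entries of $S$ (repetitions allowed).*

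Call a pair $(j,T)$ a *candidate* for $S$ if $T$ is a $k$-tuple of entries of $S$. Order pairs first by $j$ and then by a fixed Borel linear order on $\mathcal Z^k$. The *winner* is the first candidate that minimizes $F_S(\rho_j(T))$. It exists because each $j$ has finitely many candidates. Define $\mathcal L(S)=\rho_j(T)$ for the winner $(j,T)$.

**Theorem 3** (ZF+DC). *For every Borel loss class of VC dimension at most $d$, where $d\ge1$, the rule $\mathcal L$ is a deterministic, permutation-invariant, measurable ERM rule. For all $m\ge2$,*

$$C(\mathcal L)\le 2c_0\sqrt{\frac d{m-1}}+\frac{4k_d}m .$$

The proof adapts the leave-one-out comparison used in the stability analysis of ERM (Kutin & Niyogi, 2002; Mukherjee et al., 2006).

*Proof.* Theorem 2 makes $\mathcal L$ an ERM rule. The winner depends only on the multiset $S$ and is determined by countably many measurable comparisons. This gives the other stated properties.

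Let $S'=(z_1,\dots,z_{m-1})$, $\mathbf h=\mathcal L(S)$ and $\mathbf h'=\mathcal L(S')$. Let $B$ be the event that the winner for $S$ is not a candidate for $S'$. At most $k$ of the $m$ single deletions from $S$ make the winner unavailable, so exchangeability gives $\mathbb P(B)\le k/m$. We claim that

$$\mathbb I\{\mathbf h\ne\mathbf h'\}\le f(\mathbf h',z_m)-f(\mathbf h,z_m)+2\,\mathbb I\{B\}.\tag{2}$$

This is clear on $B$, and also when $\mathbf h=\mathbf h'$. In the remaining case the two winners are distinct, and both are candidates for both samples. We have $F_{S'}(\mathbf h')\le F_{S'}(\mathbf h)$ and $F_S(\mathbf h)\le F_S(\mathbf h')$. If $f(\mathbf h',z_m)\le f(\mathbf h,z_m)$, both inequalities are equalities. Each winner would then precede the other, which is impossible. This proves (2).

Independence gives $\mathbb Ef(\mathbf h',z_m)=\mathbb EF(\mathbf h')$. Permutation invariance gives $\mathbb Ef(\mathbf h,z_m)=\mathbb EF_{S'}(\mathbf h)\ge\mathbb EF_{S'}(\mathbf h')$. By (2) and (F2),

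$$\delta:=\mathbb P(\mathbf h\ne\mathbf h')\le\mathbb E\big[F(\mathbf h')-F_{S'}(\mathbf h')\big]+\frac{2k}m\le c_0\sqrt{\frac d{m-1}}+\frac{2k}m .$$

The pair $(\mathbf h,\hat{\mathbf z})$ has the law of $(\mathbf h,z_m)$. This is within $\delta$ of the law of $(\mathbf h',z_m)$, which is $\mathrm{law}(\mathbf h')\otimes\mathcal D$. The latter is within $\delta$ of $\mathrm{law}(\mathbf h)\otimes\mathcal D$. Hence $\mathcal J(\mathbf h;\hat{\mathbf z})\le2\delta$. □

The standard random-label argument gives a matching converse.

**Theorem 4.** *For a Borel concept class of VC dimension $d\in\{1,2,\dots,\infty\}$, every measurable ERM rule, randomized or not, has $C(\mathcal L)\ge\frac14\min\{1,\sqrt{d/m}\}$.*

*Proof.* Let $r=\min\{d,m\}$ and $\lambda=m/r\ge1$. Draw instances uniformly from $r$ shattered points, with independent fair labels. Every hypothesis has true risk $1/2$.

Let $\xi_i$ be the number of ones minus the number of zeros observed at the $i$th point. The minimum empirical risk is $\frac12-\frac1{2m}\sum_i|\xi_i|$. We have $\mathbb E\xi_i^2=\lambda$ and $\mathbb E\xi_i^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives
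$$\mathbb E|\xi_i|\ge(\mathbb E\xi_i^2)^{3/2}(\mathbb E\xi_i^4)^{-1/2}\ge\sqrt\lambda/2.$$
So the expected generalization gap, and hence the capacity, is at least $\frac14\sqrt{r/m}$. □

Together these give the characterization without the Axiom of Choice.

**Theorem 5** (ZF+DC). *For a Borel concept class, the following are equivalent:*

1. *The VC dimension is finite.*
2. *Some deterministic measurable ERM rule has $C(\mathcal L)=O(1/\sqrt m)$.*
3. *Some measurable ERM rule has $C(\mathcal L)\to0$.*

*Proof.* Theorem 3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. If the VC dimension is infinite, Theorem 4 gives $C(\mathcal L)\ge1/4$ for all $m$. □

**Remark 1.** Whenever the rule of Theorem 1 is measurable, as it is for countable $\mathcal H$, the proof of Theorem 3 applies to it with $B=\emptyset$. The bound is then $2c_0\sqrt{d/(m-1)}$ for all $m\ge2$.

**Remark 2.** For general Borel classes, Theorem 3 matches Theorem 4 once $m\ge k_d^2$, and says nothing for $m\le k_d$. We do not claim that $k_d$ is optimal, or that $\mathcal L$ is Borel or computable.

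## 5. Measurable Reconstruction of Empirical Risk Minimizers

We now prove Theorem 2. Embed $\mathcal H$ and $\mathcal Z$ as Borel subsets of $2^{\mathbb N}$, and treat each additional point as a duplicate of one fixed element. This preserves the VC dimension, so we may assume $\mathcal H=\mathcal Z=2^{\mathbb N}$.

For $Y\subseteq\mathcal Z$, an *obstruction* is a finite sequence in $Y$ that no hypothesis fits. A *cover* is a sequence of hypotheses such that each finite subset of $Y$ is fitted by one of them. Either object is called a *certificate* for $Y$.

We show that every analytic set has a certificate and that certificates can be selected measurably. They then drive the compression.

### 5.1. Existence of Certificates

This subsection works in ZFC. Section 5.2 transfers its conclusion to ZF+DC.

**Lemma 1.** *Let $P$ be a nonempty Polish space, $B$ a standard Borel space, and $E\subseteq B\times P$ a Borel set. Suppose the sections $E_b$ are meager and form a family of VC dimension less than $N$. Then there are $x_1,\dots,x_N\in P$ that do not all lie in one section.*

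*Proof.* Suppose not. For each $I\subseteq\{1,\dots,N\}$, (F3) provides a selector $b_I:P^I\to B$ with $x_i\in E_{b_I(x_I)}$ for all $i\in I$.

For $j\notin I$, the set $\{(x_I,x_j):x_j\in E_{b_I(x_I)}\}$ has the Baire property and meager sections. It is therefore meager, as is its preimage in $P^N$. Take $x\in P^N$ outside these finitely many meager sets. Then $x_j\in E_{b_I(x_I)}$ exactly when $j\in I$, so $x_1,\dots,x_N$ are shattered. This is a contradiction. □

**Lemma 2.** *For a Borel loss class of finite VC dimension, every analytic $Y\subseteq\mathcal Z$ has a certificate.*

The proof uses forcing. Its first step follows the method, due to Harrington and Shelah (1982) and Stern (1984), of bounding the number of generic behaviors that a Borel relation can distinguish.

*Proof.* Assume that $Y$ has no obstruction. It suffices to find countably many hypotheses such that each *point* of $Y$ is fitted by one of them. Indeed, we can then apply this conclusion, for each $r$, to $Y^r$ with the loss $\max_{i\le r}f(h,z_i)$, whose VC dimension is finite by (F1). The union of the resulting families is a cover.

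Suppose there is no such countable family. Let $d$ bound the VC dimension, put $N=2^{d+1}$, and fix codes for $f$ and $Y$. The following statements are $\Pi^1_2$, so they hold in every generic extension of the universe $V$:

- (a) The VC dimension is at most $d$.
- (b) Every finite subset of $Y$ is fitted by some hypothesis.
- (c) For every sequence of hypotheses, some point of $Y$ is fitted by none of them.

*Step 1: a set of representatives.* A *virtual hypothesis* is a triple $v=(\mathbb P,\dot h,p)$, where $\mathbb P$ is a forcing poset, $\dot h$ names an element of $2^{\mathbb N}$, and $p\in\mathbb P$. A *virtual point* $(\mathbb Q,\dot z,q)$ is defined in the same way.

Code Borel subsets of $\mathcal H\times\mathcal Z$ using clopen rectangles, countable intersections and complements. Define $\tau_E(v)$ by recursion on the code $E$:

- For a rectangle $O\times O'$, it is the truth value of $p\Vdash\dot h\in O$.
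- For $E=\bigcap_iE_i$, it is the sequence $(\tau_{E_i}(v))_i$.
- For the complement of $E'$, it is $\{\tau_{E'}(\mathbb P,\dot h,p'):p'\le p\}$.

By induction, all values of $\tau_E$ lie in one set, built from $\{0,1\}$ by products and power sets.

For each virtual point, whether $(p,q)\Vdash_{\mathbb P\times\mathbb Q}(\dot h,\dot z)\in E$ depends on $v$ only through $\tau_E(v)$. This also follows by induction. It is immediate for rectangles and intersections. For complements, $(p,q)$ forces non-membership in $E'$ exactly when no $(p',q')\le(p,q)$ forces membership.

Take $E=\{f=0\}$, and fix a *set* $\mathcal R$ of virtual hypotheses that realizes every value attained by $\tau_E$.

*Step 2: a virtual point that nothing fits.* Let $\mathbb Q$ be a collapse forcing that makes $\mathcal R$ countable, together with the power set of each poset occurring in $\mathcal R$. Work in a $\mathbb Q$-extension $V[G]$.

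For $v=(\mathbb P,\dot h,p)\in\mathcal R$, let $P_v$ be the set of $V$-generic filters on $\mathbb P$ that contain $p$. It is a nonempty $G_\delta$ subset of $2^{\mathbb P}$, hence Polish. The evaluation $K\mapsto\dot h^K$ is continuous on it. By (F3), the set

$$B_v=\big\{z:\{K\in P_v:f(\dot h^K,z)=1\}\text{ is meager}\big\}$$

is Borel. The meager sets in this display form a family of VC dimension less than $N$, by (a) and (F1). Lemma 1 gives $N$ hypotheses such that each point of $B_v$ is fitted by one of them.

Since $\mathcal R$ is now countable, (c) yields a point of $Y$ outside every $B_v$. Let $\dot z$ be a $\mathbb Q$-name that every condition forces to be such a point. We claim that, for every virtual hypothesis $(\mathbb P,\dot h,p)$ in $V$ and every $q\in\mathbb Q$,

$$(p,q)\ \text{ does not force }\ f(\dot h,\dot z)=0.\tag{3}$$

By Step 1, it suffices to treat $v\in\mathcal R$. Suppose (3) fails, take $G\ni q$, and let $z=\dot z^G$. By the product lemma, $p$ forces $f(\dot h,z)=0$ over $V[G]$.

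In $V[G]$, comeager many $K\in P_v$ are generic over a countable elementary submodel containing these data. Borel statements are absolute, so $f(\dot h^K,z)=0$ for all such $K$. Thus $z\in B_v$, contrary to the choice of $\dot z$.

*Step 3: shattering.* Let $G_1\times\dots\times G_N$ be generic for $\mathbb Q^N$, and put $z_i=\dot z^{G_i}\in Y$. For $I\subseteq\{1,\dots,N\}$, statement (b) gives a hypothesis $h_I\in V[(G_i)_{i\in I}]$ that fits $\{z_i:i\in I\}$.

If $h_I$ also fitted some $z_j$ with $j\notin I$, a condition of $\mathbb Q^I\times\mathbb Q$ would force this, contradicting (3). So the $h_I$ shatter $N>d$ points, contradicting (a). □

### 5.2. Measurable Selection of Certificates

From here on we work in ZF+DC. The next proof uses Solovay's argument that provably $\Delta^1_2$ sets are measurable (see also Fenstad & Normann, 1974).

**Lemma 3.** *Let $\mathcal U$ be a standard Borel space and $Y\subseteq\mathcal U\times\mathcal Z$ an analytic set. There is a measurable map $\Psi$ that assigns to each $u\in\mathcal U$ a certificate for the section $Y_u$.*

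*Proof.* We may take $\mathcal U=2^{\mathbb N}$. Write $Y$ as the projection of a closed set. Attach to each point of an obstruction a witness of its membership in $Y_u$, and code certificates by reals.

The statement "$x$ codes a certificate for $Y_u$" is then $\Pi^1_1$ in the codes of $f$ and $Y$. For an obstruction, the only real quantifier is a universal one over hypotheses. For a cover, it is a universal one over finite sequences of points with witnesses. Let $\psi(u,x)$ be the uniformizing formula from (F5). Let $\Psi(u)$ be the unique $x$ satisfying it, when there is one.

Fix a Borel probability measure $\mu$ on $\mathcal U$, and let the real $a$ code $f$, $Y$ and $\mu$. Reflection inside the constructible universe $L[a]$ gives a countable transitive model $M\ni a$ of any prescribed finite part of ZFC. Prescribe enough that Lemma 2 and (F5) hold in the random extensions of $M$.

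Almost every $u$ avoids the countably many $\mu$-null Borel sets coded in $M$, and so is $\mu$-random over $M$. The VC bound is $\Pi^1_1$, so it holds in $M[u]$. By Lemma 2 and (F5), applied in $M[u]$, some $x\in M[u]$ satisfies $\psi(u,x)$ there. By absoluteness, $x=\Psi(u)$.

Every real of $M[u]$ equals $g(u)$ for one of the countably many Borel functions $g$ coded in $M$. The coanalytic sets $\{u:\psi(u,g(u))\}$ therefore cover almost all of $\mathcal U$, and $\Psi=g$ on each of them. So $\Psi$ is defined $\mu$-almost everywhere and is $\mu$-measurable. Taking $\mu$ to be a point mass shows that $\Psi$ is defined everywhere. □

### 5.3. The Compression Scheme

Fix a hypothesis $h^\circ$. A point $z$ *kills* a set $W\subseteq\mathcal H$ if $f(h,z)\ne f(h^\circ,z)$ for some $h\in W$. The next lemma is the sparse minimax argument of Moran and Yehudayoff (2016).

**Lemma 4.** *There is an integer $n=O(d^22^d)$, depending only on $d$, with the following property. Let $E\subseteq\mathcal Z$ be finite and nonempty, and let $\mathcal W$ be a nonempty family of nonempty sets of at most $2^d$ hypotheses. Then, allowing repetitions, one of the following holds:*

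1. *There are $n$ points of $E$ such that each $W\in\mathcal W$ is killed by one of them.*
2. *There are $W_1,\dots,W_n\in\mathcal W$ such that each point of $E$ kills fewer than $n/2$ of them.*

*Proof.* Consider the 0-1 matrix on $E\times\mathcal W$ that records killing. It has finitely many distinct columns. By (F1), its columns have at most $(s+1)^{d2^d}$ traces on any $s$ rows. Its rows have at most $(2^ds+2)^{2^{d+1}}$ traces on any $s$ columns. So both families have VC dimension at most some $D=O(d^22^d)$. Put $n=\lceil64c_0^2D\rceil$.

By the minimax theorem, either some distribution on $E$ kills every $W$ with probability at least $1/4$, or some finitely supported distribution on $\mathcal W$ is killed by each point with probability less than $1/4$. By (F2), either distribution can be replaced by the empirical distribution of $n$ draws, changing all these probabilities by at most $1/8$. This gives alternative 1 or 2, respectively. □

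The scheme below predicts with shattered sets, as in Hanneke (2012). It shrinks the version space along unrealizable sets, an idea related to the irreducibility of Ghazi et al. (2021).

*Proof of Theorem 2.* For a finite list $\ell$ of pairs in $\mathcal Z\times\{0,1\}$, let
$$\mathcal V_\ell=\{h:f(h,z)=b\text{ for all }(z,b)\in\ell\}.$$
With $I$ ranging over tuples of at most $d$ points, define

$$R=\big\{(\ell,z,I):\ \{h\in\mathcal V_\ell:f(h,z)=1\}\text{ does not shatter }I\big\}.$$

This set is coanalytic. Take $\varphi$ and $\trianglelefteq$ from (F4). For $u=(\ell,z^*,I^*,I_1,\dots,I_n)$, put

$$Y_u=\big\{z:\ (\ell,z,I_i)\trianglelefteq(\ell,z^*,I^*)\text{ for more than }n/2\text{ indices }i\big\}.$$

The relation $z\in Y_u$ is analytic, so Lemma 3 provides a measurable certificate map $\Psi$. None of these objects depends on the sample.

Given $S$, let $h^\circ$ minimize $F_S$, and let $A$ be the set of entries of $S$ that it fits. Every hypothesis that fits $A$ also minimizes $F_S$. If $A$ is empty, every hypothesis will do, so assume it is not. We regard subsets of $A$ as tuples in a fixed order.

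**A round of compression.** Start with the empty list $\ell$, and maintain $h^\circ\in\mathcal V_\ell$. Let $t\le d$ be the largest size of a subset of $A$ shattered by $\mathcal V_\ell$. Let $\mathcal I$ be the family of all $t$-subsets of $A$.

Some pair $(z,I)\in A\times\mathcal I$ has $(\ell,z,I)\in R$. If $t\ge1$, take $z\in I$. If $t=0$, every member of $\mathcal V_\ell$ fits $A$, so any $z$ works. Among these finitely many pairs, choose $(z^*,I^*)$ of largest rank. Then for $z\in A$ and $I\in\mathcal I$,

$$(\ell,z,I)\in R\iff(\ell,z,I)\trianglelefteq(\ell,z^*,I^*).\tag{4}$$

The implication from right to left holds for all $z\in\mathcal Z$.

Call $u=(\ell,z^*,I^*,I_1,\dots,I_n)$ *available* if every $I_i$ lies in $\mathcal I$. Let $E$ consist of $A$ and the points of all obstructions $\Psi(u)$ with $u$ available. This set is finite. Let $\mathcal W$ be the family of $2^t$-element subsets of $\mathcal V_\ell$ that shatter some member of $\mathcal I$. Apply Lemma 4.

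*Alternative 1.* Append the $n$ points to $\ell$, each with the loss of $h^\circ$ on it. The new version space contains $h^\circ$ and includes no member of $\mathcal W$. Hence it shatters no $t$-subset of $A$, and the next round has a smaller $t$. This alternative cannot occur when $t=0$, since no point kills $\{h^\circ\}$.

*Alternative 2.* Let $W_i$ shatter $I_i\in\mathcal I$, and put $u=(\ell,z^*,I^*,I_1,\dots,I_n)$. We show that $A\subseteq Y_u$ and that $\Psi(u)$ is a cover.

Let $z\in A$, and suppose $z$ does not kill $W_i$. All members of $W_i$ then fit $z$, so $z\notin I_i$. If the members of $\mathcal V_\ell$ with loss one at $z$ also shattered $I_i$, then $\mathcal V_\ell$ would shatter $I_i\cup\{z\}$, contrary to the definition of $t$. So $(\ell,z,I_i)\in R$. This holds for more than $n/2$ indices, and (4) gives $z\in Y_u$.

Now suppose $\Psi(u)$ is an obstruction. It contains a point $e\in Y_u\cap E$ with $f(h^\circ,e)=1$. Since $e\in Y_u$, more than $n/2$ indices have $(\ell,e,I_i)\in R$. Since $e\in E$, more than $n/2$ of the $W_i$ are not killed by $e$. Take an index with both properties. All members of $W_i\subseteq\mathcal V_\ell$ have loss one at $e$, and they shatter $I_i$. This contradicts $(\ell,e,I_i)\in R$.

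Thus $\Psi(u)$ is a cover of a set containing $A$. One of its members fits $A$, and the procedure stops.

**Encoding.** There are at most $d+1$ rounds. Each stores $z^*$ and $I^*$, at a cost of at most $d+1$ sample points.

In alternative 1, each appended point is either a sample point or is specified by a tuple $(I_1,\dots,I_n)$ and a position in its obstruction. Each therefore costs at most $nd$ sample points. Alternative 2 costs at most $nd$ sample points and a position in the cover. In total we store at most

$$k=(d+1)(d+1+n^2d)=O(d^64^d)$$

sample points. List them in order of use, padding by repetition, to obtain $T$. The remaining data are the values of $t$, the alternatives taken, and the types, positions and losses of the items above. They form a finite sequence of integers, which we encode by one integer $j$.

**Decoding.** The map $\rho_j$ reads $T$, rebuilds the successive lists $\ell$ as $j$ prescribes, and returns the indicated member of the final cover. If an instruction cannot be carried out, it returns a fixed hypothesis. For each $j$, this is a finite composition of Borel operations and evaluations of $\Psi$, so it is measurable. □

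## 6. Application to Conditional Mutual Information

Fix a supersample of $m$ pairs of examples, and let a uniform $\mathbf u\in\{0,1\}^m$ select one example from each pair to form $S_{\mathbf u}$. The CMI of $\mathcal L$ is the supremum of $I(\mathcal L(S_{\mathbf u});\mathbf u)$ over supersamples (Steinke & Zakynthinou, 2020).

**Theorem 6** (ZF+DC). *The rule of Theorem 3 has CMI at most $2d\log(2m+1)+3k_d$.*

*Proof.* Let each candidate also record the positions of its entries in the supersample, and break the new ties lexicographically. This does not change the output. Let $\Gamma$ be the winner, and let $\Pi$ be its loss vector on the supersample. By (F1), $H(\Pi)\le d\log(2m+1)$.

Form $\mathbf x\in\{0,1,*\}^m$ from $\mathbf u$ by keeping the at most $k$ coordinates used by $\Gamma$ and erasing each other coordinate independently with probability $1/2$. Among the candidates that use only revealed examples, $\Gamma$ is the first with loss vector $\Pi$. So $(\Pi,\mathbf x)$ determines $\Gamma$, and $H(\Gamma)\le H(\Pi)+I(\Gamma;\mathbf x)$.

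Let $Q$ be the product law with marginals $(\frac14,\frac14,\frac12)$ on $(0,1,*)$. Consider the relative entropy of $\mathbf x$ given $\Gamma=\gamma$ with respect to $Q$. The coordinates used by $\gamma$ are deterministic and contribute at most $k\log4$. By Shearer's inequality, the others contribute at most half the relative entropy of $\mathbf u$ given $\Gamma=\gamma$ with respect to the uniform law. That relative entropy equals $\log(1/\mathbb P(\Gamma=\gamma))$.

Averaging over $\gamma$ gives $I(\Gamma;\mathbf x)\le k\log4+H(\Gamma)/2$. Therefore
$$I(\mathcal L(S_{\mathbf u});\mathbf u)\le H(\Gamma)\le2d\log(2m+1)+2k\log4,$$
and $2\log 4<3$. □

## 7. Conclusion

For Borel concept classes, finite VC dimension is equivalent to the existence of a measurable ERM rule with vanishing capacity, and the equivalence holds without the Axiom of Choice. A single deterministic rule attains the optimal asymptotic capacity $\Theta(\sqrt{d/m})$ and has CMI $O(d\log m)$ as $m\to\infty$. In both bounds, the cost of replacing the well-ordering appears only in a lower-order term. Whether the rule can be made Borel whenever a Borel ERM rule exists is not settled here.

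## References

Alabdulmohsin, I. Algorithmic stability and uniform generalization. *NIPS*, 2015.

Alabdulmohsin, I. Information theoretic guarantees for empirical risk minimization with applications to model selection and large-scale optimization. *ICML*, 2018.

Alabdulmohsin, I. Towards a unified theory of learning and information. *Entropy*, 22(4):438, 2020.

Assouad, P. Densité et dimension. *Annales de l'Institut Fourier*, 33(3), 1983.

Chernikov, A. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.

Cummings, R., Ligett, K., Nissim, K., Roth, A., and Wu, Z. S. Adaptive learning with robust generalization guarantees. *COLT*, 2016.

Fenstad, J. E. and Normann, D. On absolutely measurable sets. *Fundamenta Mathematicae*, 81, 1974.

Ghazi, B., Golowich, N., Kumar, R., and Manurangsi, P. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021.

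Hanneke, S. Activized learning: Transforming passive to active with improved label complexity. *JMLR*, 13, 2012.

Hanneke, S. and Shaeiri, A. Proper sample compression requires exponential size. arXiv:2612.44200, 2026.

Hanneke, S. and Wang, J. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

Harrington, L. and Shelah, S. Counting equivalence classes for co-κ-Souslin equivalence relations. *Logic Colloquium '80*, 1982.

Jech, T. *Set Theory*, 3rd ed. Springer, 2003.

Kechris, A. S. *Classical Descriptive Set Theory*. Springer, 1995.

Kutin, S. and Niyogi, P. Almost-everywhere algorithmic stability and generalization error. *UAI*, 2002.

Moran, S. and Yehudayoff, A. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.

Moschovakis, Y. N. *Descriptive Set Theory*, 2nd ed. AMS, 2009.

Mukherjee, S., Niyogi, P., Poggio, T., and Rifkin, R. Learning theory: Stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Advances in Computational Mathematics*, 25, 2006.

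Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

Stern, J. On Lusin's restricted continuum problem. *Annals of Mathematics*, 120, 1984.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
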